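# A Sharp Learning Threshold between Quantum Walks and Underdamped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Langevin sampler can reproduce the slowly varying part of the position distribution of a coined quantum walk, but it misses the interference fringes. This paper asks how many runs of a $t$-step walk with an unknown coin are needed before the fringes become useful for learning.

We show that the answer is $(\log t)/I$, where $I$ is an explicit integral, and that the transition has a Gaussian profile of width $\sqrt{\log t}$. Below the threshold, the walk and the Langevin sampler have asymptotically equal minimax risks for all bounded Lipschitz losses, without any randomization. Across the threshold, the optimal error for the coin angle from $n$ runs drops from order $n^{-2}$ to order $1/(t\sqrt n)$, and a previously invisible coordinate of the initial state becomes learnable. We also determine the asymptotic Le Cam distance throughout the transition for a walk whose coin has a small calibration error.

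## 1 Introduction

A basic way to compare a quantum algorithm with a classical one is to ask what can be learned from their outputs. Each run supplies one observation, so the comparison depends on the number of runs as well as on their length. Here we study this dependence for quantum walks and underdamped Langevin dynamics.

The rescaled position of a coined walk on the line converges weakly to the Konno distribution, while the individual probabilities keep oscillating around the Konno density. See [1] [8] [12] [17] for details. Wang [18] compared the walk with underdamped Langevin dynamics targeting this density. That paper obtains asymptotic equivalence in Le Cam's sense once the measured position is randomized, and argues that the oscillations prevent equivalence otherwise. It does not treat a number of runs that grows with $t$.

In quantum metrology, the walk is used as a probe of its coin. The quantum Fisher information grows like $t^2$, and numerical work finds the same order for position measurements. See [2] [4] [16] for details. The Cramér–Rao bound then suggests the Heisenberg rate $1/(t\sqrt n)$ for $n$ runs. This bound is local. As in phase estimation [10], it does not say how many runs are needed to resolve the ambiguity between fringe patterns.

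This paper determines that number, with its constant and its transition profile. About $t$ different fringe patterns are possible, and each run gives $I$ nats of information about which one is present. We show that while $nI<\log t$, the data behave like the output of the Langevin sampler. Once $nI>\log t$, the Heisenberg rate is attainable, even if the initial state is unknown. For the Hadamard walk started in a basis state, the threshold is approximately $5.9\log t$.

This mechanism has precedents in other models. They include the threshold effect in nonlinear modulation [14], the logarithmic sample complexity of the dihedral hidden subgroup problem [3] [6], and all-or-nothing transitions in statistics [15]. Our lower bounds adapt the truncated second moment method of channel resolvability, where Gaussian second-order terms also occur [5] [9] [19]. Here the codebook is a deterministic curve of fringe patterns, and exponential sum estimates replace the independence of random codewords. Our local expansion of the walk is a version of that of Sunada and Tate [17], made uniform in the coin and valid close to the edges of the support.

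Section 2 describes the two models, states the results, and discusses their implications. Section 3 gives concluding remarks. All proofs are in the appendix.

## 2 Main results on repeated runs

### 2.1 Quantum walk

The walker starts at the origin with a unit coin state $(a_0,a_1)'\in\mathbb C^2$. Each step applies the coin

$$
\mathbf U=\begin{pmatrix}e^{i\gamma_1}c&e^{i\gamma_2}s\\ e^{-i\gamma_2}s&-e^{-i\gamma_1}c\end{pmatrix},\qquad c=\cos\phi,\quad s=\sin\phi,
$$

and then moves the first component one site to the right and the second one site to the left. Let $X^q_t$ be the position measured after $t$ steps. Put

$$
D_0=|a_0|^2-|a_1|^2,\quad D_1=2\,\mathrm{Re}(e^{i(\gamma_1-\gamma_2)}a_0a_1^*),\quad \lambda=cD_0+sD_1,\quad \mu=cD_1-sD_0 .
$$

The pair $(\lambda,\mu)$ ranges over the closed unit disk. As shown in A3, the law of $X^q_t$ depends only on $\theta=(\phi,\lambda,\mu)$ and is affine in $(\lambda,\mu)$. We take

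$$
\Theta=[\phi_1,\phi_2]\times\mathcal D,\qquad 0<\phi_1<\phi_2<\pi/2,
$$

where $\mathcal D$ is any nonempty subset of the disk. The parameter space of [18] corresponds to the whole disk. Denote by $p_\theta$ the probability function of $X^q_t/t$ on the lattice $\mathbb L=\{j/t: j\equiv t \bmod 2\}$.

For $|x|<c$, write $z=x/c$ and $w=\sqrt{1-z^2}$. The Konno distribution $\mathbb Q_\theta$ has the pdf

$$
f(x;\theta)=\frac{s(1+\lambda z)}{\pi(1-x^2)\,c\,w},\qquad |x|<c,
$$

which does not involve $\mu$. The fringes around it have the relative complex amplitude

$$
A_\theta(x)=\frac{z(z+\lambda-i\mu w)}{1+\lambda z}.
$$

Since $(1+\lambda z)^2-|z+\lambda-i\mu w|^2=w^2(1-\lambda^2-\mu^2)$, we have $|A_\theta|\le|z|$, with equality when $\lambda^2+\mu^2=1$.

Draw $x$ from $f(\cdot\,;\theta)$ and, given $x$, draw an angle $\xi$ from the pdf $(1+|A_\theta(x)|\cos\xi)/(2\pi)$. Let $I(\theta)$ and $\sigma^2(\theta)$ be the mean and variance of $\log(1+|A_\theta(x)|\cos\xi)$. We call $I(\theta)$ the fringe information. Integration over $\xi$ gives

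$$
I(\theta)=\int f(x;\theta)\,h(|A_\theta(x)|)\,dx,\qquad h(v)=1-\sqrt{1-v^2}+\log\frac{1+\sqrt{1-v^2}}2 . \tag{1}
$$

### 2.2 Langevin dynamics

Following [18], consider

$$
dY_t=V_t\,dt,\qquad dV_t=-V_t\,dt-\nabla\Psi(Y_t)\,dt+\sqrt2\,dB_t,
$$

and set $X^c_t=tc\,e^{-|Y_t|}\mathrm{sign}(Y_t)$. The potential is regularized at a level $\epsilon$ and chosen so that the invariant law of $X^c_t/t$ is within $O(\epsilon^{1/2})$ of $\mathbb Q_\theta$ in total variation.

Throughout, $t\to\infty$ and the number of runs $n=n_t$ satisfies

$$
n\to\infty,\qquad \log n=o(\log t),\qquad \sup_{\theta\in\Theta}\|\mathrm{Law}_\theta(X^c_t/t)-\mathbb Q_\theta\|_{TV}=o(1/n), \tag{2}
$$

where $\|\cdot\|_{TV}$ is half the $L^1$ norm. The last condition says that the sampler is accurate enough for $n$ draws. It holds, for example, if the process starts from its invariant law and $n^2\epsilon\to0$. We use no other property of the dynamics.

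### 2.3 The threshold between equivalence and nonequivalence

Let $\mathbf X^q$ and $\mathbf X^c$ consist of $n$ independent copies of $X^q_t/t$ and $X^c_t/t$, respectively. For experiments $\mathbf X\sim\mathbb P_\theta$ and $\mathbf X'\sim\mathbb P'_\theta$, the deficiency and the Le Cam distance [13] are

$$
\gimel(\mathbf X,\mathbf X')=\inf_{\mathcal K}\sup_{\theta\in\Theta}\|\mathcal K(\mathbb P_\theta)-\mathbb P'_\theta\|_{TV},\qquad \mho(\mathbf X,\mathbf X')=\max\{\gimel(\mathbf X,\mathbf X'),\gimel(\mathbf X',\mathbf X)\},
$$

where $\mathcal K$ ranges over Markov kernels.

To model a calibration error, define $\mathbf X^q(\eta)$ by drawing one uniform variable $v\in[0,1]$ and performing all $n$ runs at the angle $\phi+\eta v$. Its law is

$$
\overline{\mathbb P}_{\theta,\eta}=\int_0^1p^{\otimes n}_{(\phi+\eta v,\lambda,\mu)}\,dv .
$$

No noise is added to the measured positions, and $\mathbf X^q(0)=\mathbf X^q$. Holding the initial state fixed instead of $(\lambda,\mu)$ would change this law by $O(n\eta)$, because $p_\theta$ is affine on the disk. This would not affect the results.

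With $\Phi$ the standard normal distribution function, define

$$
\Gamma(\theta,\ell)=\Phi\!\left(\frac{nI(\theta)-\ell}{\sigma(\theta)\sqrt n}\right).
$$

**Theorem 1.** *Assume (2) and $0\le\eta=o(n^{-2})$. Then $\gimel(\mathbf X^q(\eta),\mathbf X^c)\to0$, and*

$$
\mho(\mathbf X^q(\eta),\mathbf X^c)=\sup_{\theta\in\Theta}\Gamma\big(\theta,\log(1+\eta t)\big)+o(1).
$$

Thus, when $\eta t\to\infty$, the distance passes from zero to one at $n\sim\log(\eta t)/\sup_\Theta I$.

The next theorem concerns the walk without randomization. Put

$$
d(\theta,\theta')=t|\phi-\phi'|+|\lambda-\lambda'|+|\mu-\mu'|.
$$

**Theorem 2.** *Assume the first two conditions in (2), and observe $\mathbf X^q$.*

*(i) For every sequence $M\to\infty$ there is an estimator $\hat\theta$ such that, uniformly in $\theta\in\Theta$,*

$$
Pr_\theta\{d(\hat\theta,\theta)\le M/\sqrt n\}\ge\Gamma(\theta,\log t)-o(1).
$$

*(ii) Let the true parameter be $(\phi',\lambda,\mu)$, where $\phi'$ is uniform on $[\phi,\phi+n^{-2}]$ and $\theta=(\phi,\lambda,\mu)$ is known. For every $\delta=o(n^{-2})$, uniformly in $\theta\in\Theta$ and in the estimator $\hat\phi$,*

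$$
Pr\{|\hat\phi-\phi'|\le\delta\}\le\Gamma(\theta,\log t)+o(1).
$$

*(iii) Fix $\theta$ with $\mu\ne0$. Let the true parameter be $(\phi',\lambda,\pm\mu)$, with $\phi'$ as in (ii) and an independent fair sign. The largest probability of guessing the sign correctly is $\frac12+\frac12\Gamma(\theta,\log t)+o(1)$.*

Parts (i) and (ii) match. Every accuracy $\delta$ with $1/(t\sqrt n)\ll\delta\ll n^{-2}$ has the same optimal success probability, $\Gamma(\theta,\log t)+o(1)$.

Both ends of this range are sharp. The arccosine of the largest absolute observation estimates $\phi$ with error $O_P(n^{-2})$ on either side of the threshold (see A7). At the other end, changing the angle by $\delta$ with a fixed initial state moves the final state by at most $t\delta$ in norm. The same bound holds for the Hellinger distance of the outcomes, so errors $o(1/(t\sqrt n))$ cannot be attained uniformly.

### 2.4 Implications of the threshold

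Let $\mathcal D$ be the whole disk and put $I^*=\max_\Theta I$.

**Corollary 1.** *Assume (2) and fix $\varepsilon>0$.*

*(i) Suppose $n\le(1-\varepsilon)(\log t)/I^*$. For every sequence of $[0,1]$-valued losses that are Lipschitz in $\phi$ with constant $O(n^2)$, the minimax risks of $\mathbf X^q$ and $\mathbf X^c$ differ by $o(1)$.*

*(ii) Suppose $n\ge(1+\varepsilon)(\log t)/I^*$. There is a fixed loss of this kind whose minimax risk tends to $0$ for $\mathbf X^q$ and to $1/2$ for $\mathbf X^c$.*

Randomization is therefore unnecessary for these learning tasks below the threshold. This holds although Theorem 1 gives $\mho(\mathbf X^q,\mathbf X^c)\to1$, since the Le Cam distance also accounts for losses that resolve $\phi$ on arbitrarily fine scales.

When $\lambda^2+\mu^2=1$, which includes both basis states, (1) becomes

$$
I(\theta)=\frac{\sin\phi}{\pi}\int_{-\pi/2}^{\pi/2}\frac{1-\cos y+2\log\cos(y/2)}{1-\cos^2\phi\,\sin^2y}\,dy . \tag{3}
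$$

Numerical integration gives $I\approx0.1695$ for the Hadamard coin. The maximum $I^*$ is the value of (3) at $\phi_1$, and it is less than $1-\log2$. Hence Corollary 1(i) applies for every interval $[\phi_1,\phi_2]$ when $n\le3.25\log t$.

The points $(\lambda,\mu)=(0,\pm1)$ represent orthogonal initial states. By Theorem 2(iii), an uncertainty of $n^{-2}$ in the coin angle makes even these two states indistinguishable below the threshold.

Finally, the fringe information is a deficit of Shannon entropy:

$$
\mathrm{Ent}(X^q_t)=\log(t/2)-\int f\log f\,dx-I(\theta)+o(1). \tag{4}
$$

Theorem 5.1 of the preprint [11] states this expansion without $I(\theta)$. The extra term arises because the fringes cannot be averaged before the logarithm is taken.

## 3 Concluding remarks

We have located the sample size at which a quantum walk with an unknown coin begins to outperform its Langevin counterpart. One Gaussian profile describes the Le Cam distance, the estimation of the coin, and the recovery of the hidden coordinate of the initial state.

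The results concern position measurements at a single time $t$, and other measurements may have other thresholds. Our estimator searches a grid of $t^{1+o(1)}$ points. We do not know whether the threshold can be attained in time polynomial in $\log t$.

## Appendix: Proofs of Theorems 1 and 2, Corollary 1, and results (3)–(4)

### A1. Notation and plan of the proof

All estimates are uniform over the whole disk and over a compact interval of angles slightly larger than $[\phi_1,\phi_2]$. Positive constants $C$ and $c_0$ may change from line to line. We write $p^n$ for $p^{\otimes n}$. If two measures have mass $1+o(1/n)$ and $L^1$ distance $o(1/n)$, then their $n$-fold products have distance $o(1)$. We use this without comment.

By (2), we can choose integers $N=N_t$ with

$$
\log N/\log n\to\infty,\qquad \log N=o(\sqrt n),\qquad \log N=o(\log t).
$$

Call a quantity *negligible* if it is $O(n^{-m})$ for every fixed $m$. Both $n^CN^{-c_0}$ and $N^Ct^{-c_0}$ are negligible.

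**The constants.** Under $z=\sin y$, the amplitude $A_\theta$ is free of $\phi$, and

$$
f(x;\theta)\,dx=\frac{s(1+\lambda\sin y)}{\pi(1-c^2\sin^2y)}\,dy . \tag{5}
$$

Write $\sigma^2=\sigma_1^2+\sigma_2^2$, where $\sigma_1^2$ is the variance of $h(|A_\theta(x)|)$ under $f$ and $\sigma_2^2$ is the expected conditional variance given $x$. The functions $(1+v)\log^j(1+v)$, $j=1,2$, are bounded and continuous on $[-1,1]$. Hence $I,\sigma_1,\sigma_2$ are continuous in $\theta$.

Since $A_\theta\neq0$ almost everywhere, compactness shows that $I$ and $\sigma_2$ are bounded away from zero. By (5), $I$ and $\sigma$ are Lipschitz in $\phi$. Consequently,

$$
\Gamma(\theta,\ell)\text{ changes by }o(1)\text{ if }\phi\text{ changes by }O(n^{-2})\text{ and }\ell\text{ by }o(\sqrt n). \tag{6}
$$

**The phase.** Let $\omega(k)=\arccos(c\cos k)$. For $|x|<c$, let $k_x\in(-\pi/2,\pi/2)$ solve $\omega'(k_x)=x$. Direct calculation gives

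$$
(\sin k_x,\ \cos k_x,\ \sin\omega(k_x))=\frac{(sz,\ w,\ s)}{\sqrt{1-x^2}},\qquad \omega''(k_x)=\frac{cw(1-x^2)}s . \tag{7}
$$

Define $S_\phi(x)=\omega(k_x)-xk_x$ and $\xi_\phi(x)=2tS_\phi(x)+\pi/2$. Since $k_x$ is a stationary point, $S_\phi'=-k_x$ and $\partial_\phi S_\phi=(\partial_\phi\omega)(k_x)$. Thus

$$
S_\phi''=-\frac{s}{cw(1-x^2)},\qquad \partial_\phi S_\phi=w,\qquad \partial_\phi S_\phi''=-\frac1{c^2w^3}. \tag{8}
$$

**The bulk.** Let $B_\phi=\{x\in(-c,c):w\ge n^{-2}\}$. These intervals shrink as $\phi$ increases, and (5) gives $\mathbb Q_\theta(B_\phi^c)=O(n^{-2})$. For $x\in\mathbb L\cap B_\phi$ put

$$
q_\theta(x)=\frac2tf(x;\theta),\qquad H_\theta(x)=\mathrm{Re}\big(A_\theta(x)e^{i\xi_\phi(x)}\big),
$$

and set both to zero elsewhere. For a sample $(x_1,\dots,x_n)$ define

$$
\Lambda_\theta=\sum_{i=1}^n\log(1+H_\theta(x_i)).
$$

On $B_\phi$, both $1+\lambda z$ and $1-|A_\theta|$ are at least $1-|z|\ge n^{-4}/2$. Therefore derivatives of any fixed order of $f$, $\log f$, $A_\theta$ and $\log(1+\mathrm{Re}(A_\theta e^{i\xi}))$, in $x$, $\xi$ and $\theta$, are bounded there by $n^C$.

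In A2 and A3 we show that the phases equidistribute and that $p_\theta$ is close to $q_\theta(1+H_\theta)$. In A4 we show that the fringes are detected with probability $\Gamma$. In A5 we show that the remaining mass $1-\Gamma$ is shared with the Langevin law. The main results are deduced in A6–A8.

### A2. Equidistribution result for the phases

Van der Corput's inequality [7, Theorem 2.2] states that if a real $C^2$ function $F$ satisfies $\nu\le|F''|\le\alpha\nu$ on an interval of length $L\ge1$, then the sum of $e^{iF(j)}$ over the integers in that interval is $O(\alpha L\nu^{1/2}+\nu^{-1/2})$.

Rescaling and summation by parts give the following form. If $\nu\le|F''|\le\alpha\nu$ on an interval $J\subset[-1,1]$, then

$$
\Big|\frac2t\sum_{x\in\mathbb L\cap J}g(x)e^{itF(x)}\Big|\le C(\|g\|_\infty+\|g'\|_\infty)\Big(\alpha\sqrt{\nu/t}+\frac1{\sqrt{\nu t}}\Big). \tag{9}
$$

**Lemma 1.** *Let $J\subset B_\phi\cap B_{\phi'}$ be an interval. Let $G(x,\xi,\xi')$ be $2\pi$-periodic in $\xi$ and $\xi'$, with all derivatives of order at most five bounded by $n^C$. Let $\bar G(x)$ be its average over $\xi,\xi'$. Then*

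$$
\frac2t\sum_{x\in\mathbb L\cap J}G(x,\xi_\phi(x),\xi_{\phi'}(x))-\int_J\bar G(x)\,dx
$$

*is negligible in each of the following cases:*

*(a) $G$ does not depend on $\xi'$;*

*(b) $N/t\le|\phi-\phi'|\le1/N$;*

*(c) $|\phi-\phi'|\ge N/t$, and $G$ is a trigonometric polynomial of degree at most one in each angle.*

*Proof.* The Fourier coefficients $g_{m,m'}(x)$ and their derivatives are $O(n^C(1+|m|)^{-2}(1+|m'|)^{-2})$. Discarding the modes with $\max(|m|,|m'|)>\sqrt N$ costs $O(n^CN^{-1/2})$. The zero mode is a Riemann sum with error $O(n^C/t)$. For each remaining mode, apply (9) to $F=2(mS_\phi+m'S_{\phi'})$.

Every intermediate angle has $J$ in its bulk, so (8) gives

$$
|\phi-\phi'|\le|S''_\phi-S''_{\phi'}|\le Cn^6|\phi-\phi'|\quad\text{on }J .
$$

If $m+m'=0$, we are in case (b) or (c). Take $\nu=2|m||\phi-\phi'|$ and $\alpha=Cn^6$. Then $N/t\le\nu\le C\sqrt N$, and the bound in (9) is negligible.

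If $m+m'\ne0$, we have $c_0\le|F''|\le Cn^2\sqrt N$, and the bound is again negligible. The lower bound on $|F''|$ holds in cases (a) and (c) because $m$ and $m'$ do not have opposite signs. In case (b), write

$$
F''/2=(m+m')S''_\phi+m'(S''_{\phi'}-S''_\phi).
$$

The first term has modulus at least $s$, and the second is $O(n^6N^{-1/2})$. Summing over the modes completes the proof. ∎

### A3. Total variation results for the walk and the Konno distribution

**Lemma 2.** *The measures $q_\theta$ and $q_\theta(1+H_\theta)$ have mass $1+O(n^{-2})$, and*

$$
\|p_\theta-q_\theta(1+H_\theta)\|_1=O(n^{-2}).
$$

*Proof.* The statement on masses follows from Lemma 1(a).

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, $\beta=(\gamma_1-\gamma_2)/2$, and $\mathsf W(k)=e^{ik\mathsf Z}e^{i\phi\mathsf Y}$. In Fourier variables, one step of the walk is

$$
e^{ik\mathsf Z}\mathbf U=-i\,e^{-i\beta\mathsf Z}\,\mathsf W(k+\gamma_1+\pi/2)\,e^{i\beta\mathsf Z}.
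$$

A translation of $k$ only multiplies the amplitude at each site by a phase. We may therefore use the step $\mathsf W(k)$ and the initial state $b=e^{i\beta\mathsf Z}(a_0,a_1)'$.

Put $\mathsf A=c\mathsf Z+s\mathsf X$ and $\mathsf B=c\mathsf X-s\mathsf Z$, so that $\lambda=b^\dagger\mathsf Ab$ and $\mu=b^\dagger\mathsf Bb$. The coin $e^{i\phi\mathsf Y}$ is real, so each position probability is a quadratic form in $b$ with a real symmetric matrix. Such matrices are spanned by the identity, $\mathsf A$ and $\mathsf B$. This proves the affine dependence asserted in Section 2.1.

Multiplication gives

$$
\mathsf W(k)=c\cos k+i(\sin k\,\mathsf A+s\cos k\,\mathsf Y).
$$

The eigenvalues are $e^{\pm i\omega(k)}$, and the projection for the plus sign is

$$
\Pi(k)=\frac12\Big(1+\frac{\sin k\,\mathsf A+s\cos k\,\mathsf Y}{\sin\omega(k)}\Big).
$$

The shift $k\mapsto k+\pi$ shows that the two eigenvalues contribute equally at $x\in\mathbb L$. The amplitude there is

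$$
\psi(x)=\frac1\pi\int_{-\pi/2}^{3\pi/2}e^{it(\omega(k)-xk)}\Pi(k)b\,dk .
$$

Let $x\in B_\phi$. The function $\omega'$ increases on $[-\pi/2,\pi/2]$ and decreases on $[\pi/2,3\pi/2]$. The stationary points are $k_x$ and $\pi-k_x$. By (7), the second derivatives there are $\pm g$ with $g\ge c_0n^{-2}$, and the projections are $(1+z\mathsf A\pm w\mathsf Y)/2$. The values of $t(\omega-xk)$ are $\pm tS_\phi(x)$ modulo $2\pi$.

All derivatives of $\omega$ and $\Pi$ of fixed order are bounded, since $\sin\omega\ge s$. Take neighborhoods of radius $r=t^{-2/5}$ of the stationary points. On them $|\omega''|\ge g/2$, so monotonicity gives $|\omega'-x|\ge gr/2$ outside them. Integration by parts on the four remaining intervals bounds their contribution by $O(1/(tgr))$.

Inside the neighborhoods, replace $\Pi$ by its central value and the phase by its quadratic Taylor polynomial. This costs $O(r^2+tr^4)$. Extending the resulting Fresnel integrals to the line costs $O(1/(tgr))$. With $\chi=\xi_\phi(x)/2$, we obtain

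$$
\psi(x)=\sqrt{\frac2{\pi tg}}\;\mathsf Mb+O(n^2t^{-3/5}),\qquad \mathsf M=\cos\chi\,(1+z\mathsf A)+iw\sin\chi\,\mathsf Y .
$$

Since $\mathsf A^2=\mathsf Y^2=1$ and $i[\mathsf A,\mathsf Y]=2\mathsf B$,

$$
\|\mathsf Mb\|^2=1+\lambda z+z(z+\lambda)\cos2\chi+\mu zw\sin2\chi=(1+\lambda z)(1+H_\theta(x)).
$$

Thus $p_\theta=q_\theta(1+H_\theta)+O(n^Ct^{-11/10})$ on $\mathbb L\cap B_\phi$, and the sum of these errors is negligible. Comparing total masses gives $p_\theta(B_\phi^c)=O(n^{-2})$. ∎

Let $\mathcal R$ be the kernel that rounds to the nearest point of $\mathbb L$. Partition the line into blocks of length $t^{-1/4}$, and let $\mathcal S$ replace a point by a uniform point of its block. Neither kernel depends on $\theta$.

**Lemma 3.** *We have $\|\mathcal R(\mathbb Q_\theta)-q_\theta\|_1=O(n^{-2})$ and $\|\mathcal S(p_\theta)-\mathbb Q_\theta\|_1=O(n^{-2})$. If $\theta$ and $\theta'$ have the same $\lambda$ and $|\phi-\phi'|=o(n^{-2})$, then $\|\mathbb Q_\theta-\mathbb Q_{\theta'}\|_1$ and $\|q_\theta-q_{\theta'}\|_1$ are $o(1/n)$.*

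*Proof.* The first bound follows from $\mathbb Q_\theta(B_\phi^c)=O(n^{-2})$ and the bounds on $f$ and $f'$ in the bulk.

By (9), the measures $q_\theta(1+H_\theta)$ and $f1_{B_\phi}\,dx$ give each block the same mass up to $O(n^Ct^{-1/2})$. Only $O(t^{1/4})$ blocks meet the bulk. Also, $\mathcal S$ changes $f1_{B_\phi}$ by $O(n^Ct^{-1/4})$ in $L^1$. Lemma 2 now gives the second bound.

Finally, put $\delta=|\phi-\phi'|$ and $c_-=\min(\cos\phi,\cos\phi')$. The set $|x|>c_--\delta$ has mass $O(\delta^{1/2})$ under both Konno laws. On its complement, $|\partial_\phi f|\le C(c_--|x|)^{-3/2}$ at all intermediate angles. Integration gives $\|\mathbb Q_\theta-\mathbb Q_{\theta'}\|_1=O(\delta^{1/2})=o(1/n)$. Applying $\mathcal R$ gives the bound for $q$. ∎

### A4. Detection of the fringes

Put $T=\sum_{i=1}^n h(|A_\theta(x_i)|)$, and let $W_0,W_1,W_2$ be independent standard normal variables. A tilde denotes subtraction of $nI(\theta)$ followed by division by $\sqrt n$.

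**Lemma 4.** *Consider a sequence of parameters $\theta$ along which $\sigma_1,\sigma_2$ converge, and use the same letters for their limits. Let $\theta',\theta''$ have the same $(\lambda,\mu)$ as $\theta$ and angles in $[\phi,\phi+1/N]$. The following measures have mass $1+o(1)$, and*

*(a) under $q_\theta^n$, we have $\tilde T\Rightarrow\sigma_1W_0$;*

*(b) under $e^{\Lambda_{\theta'}}q_\theta^n$, we have $(\tilde T,\tilde\Lambda_{\theta'})\Rightarrow(\sigma_1W_0,\ \sigma_1W_0+\sigma_2W_1)$;*

*(c) under $e^{\Lambda_{\theta'}+\Lambda_{\theta''}}q_\theta^n$ with $|\phi'-\phi''|\ge N/t$, we have*

$$
(\tilde\Lambda_{\theta'},\tilde\Lambda_{\theta''})\Rightarrow(\sigma_1W_0+\sigma_2W_1,\ \sigma_1W_0+\sigma_2W_2).
$$

*Proof.* Each measure is a product, and all summands are $O(\log n)$. We compute the mass of one factor and the first and second moments of the summands.

Restricting to the intersection of the bulks and replacing $A_{\theta'},A_{\theta''}$ by $A_\theta$ costs $O(n^C/N)$. Lemma 1(a) or (b) then replaces the phases by independent uniform angles. Extending the $x$ integral to $(-c,c)$ costs $O(n^{-2})$, because $(1+v)\log^j(1+v)$ is bounded.

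Thus the mass is $1+O(n^{-2})$. Up to $O(n^{-2})$, the moments are those of the following model: $x$ has pdf $f$, and given $x$ the phases are independent with pdf $(1+\mathrm{Re}(A_\theta e^{i\xi}))/(2\pi)$.

In this model each logarithmic summand has mean $I$, variance $\sigma^2$, and conditional mean $h(|A_\theta(x)|)$. Its covariance with the other logarithmic summand is therefore $\sigma_1^2$, as is its covariance with $h(|A_\theta(x)|)$. Normalize the factors and apply the Lindeberg theorem. ∎

Taking $\theta'=\theta$ in (b), and using Lemma 2 and a subsequence argument, we get

$$
Pr_\theta(\Lambda_\theta\ge\ell)=\Gamma(\theta,\ell)+o(1)\quad\text{uniformly in }\theta\text{ and }\ell. \tag{10}
$$

Given a finite set $\mathcal G$ of parameters, call $\theta'\in\mathcal G$ *flagged* if $\Lambda_{\theta'}\ge\log(N|\mathcal G|)$.

**Lemma 5.** *Under $p_\theta^n$, with probability $1-o(1)$ no point with $|\phi'-\phi|\ge N/t$ is flagged. If $\theta^\circ\in\mathcal G$ and $d(\theta^\circ,\theta)\le1/N$, then $\theta^\circ$ is flagged with probability $\Gamma(\theta,\log|\mathcal G|)+o(1)$.*

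*Proof.* By Lemma 2 we may work under $e^{\Lambda_\theta}q_\theta^n$. If $|\phi'-\phi|\ge N/t$, Lemma 1(c) shows that $\sum q_\theta(1+H_\theta)H_{\theta'}$ is negligible. Hence the integral of $e^{\Lambda_{\theta'}}$ is $(1+O(n^{-2}))^n$. Markov's inequality and a union bound show that the event that any such point is flagged has mass $O(1/N)$.

The bulks of $\theta$ and $\theta^\circ$ differ by at most two lattice points, whose mass is negligible. On their intersection, (8) shows that the gradient of $\log(1+H)$ in $(t\phi,\lambda,\mu)$ is at most $n^C$ along the segment from $\theta$ to $\theta^\circ$. Thus $\Lambda_{\theta^\circ}-\Lambda_\theta\to0$ in probability. Now apply (10) and (6). ∎

### A5. The common part of the two experiments

**Lemma 6.** *Let $0\le\eta=o(n^{-2})$ and $\ell=\log(1+\eta t)$. There is a function $\zeta:\mathbb L^n\to[0,1]$, unchanged when $\mu$ is replaced by $-\mu$, such that*

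$$
\|(\zeta q_\theta^n-\overline{\mathbb P}_{\theta,\eta})_+\|_1=o(1),\qquad \sum\zeta q_\theta^n=1-\Gamma(\theta,\ell)+o(1).
$$

*In particular, $\|\overline{\mathbb P}_{\theta,\eta}-q_\theta^n\|_{TV}\le\Gamma(\theta,\ell)+o(1)$.*

*Proof.* If $\eta t\le N^4$, then $\Gamma(\theta,\ell)\to1$ and we take $\zeta=0$. Suppose $\eta t>N^4$. We first treat the shorter window of length $\eta'=\eta/N$. Put

$$
\tau=\log(\eta't/N^2)=\ell+o(\sqrt n),\qquad \theta_v=(\phi+\eta'v,\lambda,\mu),
$$

$$
L_v=e^{\Lambda_{\theta_v}}1\{\Lambda_{\theta_v}\le\tau\},\qquad L=\int_0^1L_v\,dv,\qquad \zeta=\Phi\Big(\frac{\tau-T}{\sigma_2\sqrt n}\Big),
$$

with $\zeta=0$ off the support of $q_\theta^n$. Since $|A_\theta|$ is even in $\mu$, so is $\zeta$.

Let $E$ denote summation against $q_\theta^n$. We claim that

$$
E(L-\zeta)^2=\int_0^1\!\!\int_0^1E[(L_v-\zeta)(L_{v'}-\zeta)]\,dv\,dv'\to0 . \tag{11}
$$

The pairs with $\eta'|v-v'|<N/t$ have measure at most $2N/(\eta't)$. For them the integrand is $O(e^\tau)$, because $L_v\le e^\tau$, $EL_{v'}\le1+o(1)$ and $e^\tau\ge1$. Their total contribution is $O(1/N)$.

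Take any sequence of the remaining pairs. Pass to a subsequence along which $\sigma_1,\sigma_2$ converge and $(\tau-nI)/\sqrt n\to y\in[-\infty,\infty]$. Apply the three parts of Lemma 4 and condition on $W_0$. Each of

$$
E\zeta^2,\qquad E(L_v\zeta),\qquad E(L_{v'}\zeta),\qquad E(L_vL_{v'})
$$

converges to the expectation of $\Phi((y-\sigma_1W_0)/\sigma_2)^2$. The integrand therefore tends to zero uniformly over these pairs, which proves (11).

Along the same subsequences, Lemma 4(a) gives $E\zeta\to\Phi(y/\sigma)$. Hence $E\zeta=1-\Gamma(\theta,\ell)+o(1)$.

By Lemmas 2 and 3, $p^n_{\theta_v}$ is within $o(1)$ of $e^{\Lambda_{\theta_v}}q_\theta^n$, which dominates $L_vq_\theta^n$. Averaging over $v$ and using (11), we see that $\overline{\mathbb P}_{\theta,\eta'}$ dominates $\zeta q_\theta^n$ up to an error $o(1)$.

The full mixture is the average of $N$ mixtures over such shorter windows. Average their functions $\zeta$. Lemma 3 replaces their reference measures by $q_\theta^n$, and (6) replaces their values of $\Gamma$ by $\Gamma(\theta,\ell)$. The last assertion holds because $q_\theta^n$ also dominates $\zeta q_\theta^n$. ∎

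### A6. Proof of Theorem 1

Put $\ell=\log(1+\eta t)$. By Lemma 3, applying $\mathcal S$ to each coordinate maps $\overline{\mathbb P}_{\theta,\eta}$ to within $o(1)$ of $\mathbb Q_\theta^n$. With (2), this gives $\gimel(\mathbf X^q(\eta),\mathbf X^c)\to0$.

Applying $\mathcal R$ to the Langevin sample and using Lemmas 3 and 6 gives

$$
\gimel(\mathbf X^c,\mathbf X^q(\eta))\le\sup_\Theta\Gamma(\theta,\ell)+o(1).
$$

For the lower bound, take $\theta\in\Theta$ and a fixed integer $m$. For $k=1,\dots,m$, let $\theta^{(k)}$ have the same $(\lambda,\mu)$ and the angle

$$
\phi^{(k)}=\phi\pm k(\eta+2N/t),
$$

with one sign chosen so that all these points lie in $\Theta$. The windows $J_k=[\phi^{(k)},\phi^{(k)}+\eta]$ are separated by at least $2N/t$.

Form $\mathcal G$ by placing a grid of spacing $1/(Nt)$ in each window, starting from its left endpoint. Then $\log|\mathcal G|=\ell+o(\sqrt n)$. Let $E_k$ be the event that some point is flagged and all flagged angles lie in $J_k$. These events are disjoint. Lemma 5 and (6) give

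$$
\overline{\mathbb P}_{\theta^{(k)},\eta}(E_k)\ge\Gamma(\theta,\ell)-o(1).
$$

By Lemma 3 and (2), any kernel maps the $m$ Langevin laws to within $o(1)$ of one probability measure. That measure gives some $E_k$ mass at most $1/m$. Hence

$$
\gimel(\mathbf X^c,\mathbf X^q(\eta))\ge\Gamma(\theta,\ell)-1/m-o(1),
$$

uniformly in $\theta$. Take the supremum over $\theta$, and then let $m\to\infty$. ∎

### A7. Proof of Theorem 2

**Part (i).** We may assume that $\mathcal D$ is the whole disk and that $M\le n^{1/4}$. The estimator has two stages.

First, take a $1/N$-net $\mathcal G$ of $(\Theta,d)$ with cardinality of order $tN^3$. If no point is flagged, declare failure. Otherwise let $\check\phi$ be the angle of a flagged point. By Lemma 5 and (6), failure has probability at most $1-\Gamma(\theta,\log t)+o(1)$. Moreover, the probability that there is no failure and $|\check\phi-\phi|\ge N/t$ is $o(1)$.

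Second, put $x_0=\frac12\cos\phi_2$ and replace every observation outside $[-x_0,x_0]$ by a symbol $*$. Define $r_\theta(x)=q_\theta(x)(1+H_\theta(x))$ for $|x|\le x_0$, and give $*$ the remaining mass. By Lemma 2, the law of the censored sample is within $o(1)$ of $r_\theta^n$.

Let $\mathcal G'$ be a maximal $1/(M\sqrt n)$-separated subset of $(\Theta,d)$. Define $\hat\theta$ to maximize the likelihood $r^n_{\theta'}$ over the points $\theta'\in\mathcal G'$ with $|\phi'-\check\phi|\le2N/t$.

To analyze $\hat\theta$, put $\rho^2(\theta,\theta')=\sum(\sqrt{r_\theta}-\sqrt{r_{\theta'}})^2$. We show that

$$
\rho\le Cd,\qquad\text{and}\qquad \rho^2\ge c_0\min(1,d^2)\ \text{ if }\ d\ge n^{-1/2},\ \ t|\phi-\phi'|\le4N. \tag{12}
$$

On $[-x_0,x_0]$ we have $|z|\le1/2$. Hence $r_\theta(x)$ lies between $c_0/t$ and $C/t$, and its gradient in $(t\phi,\lambda,\mu)$ is $O(1/t)$. Also $r_\theta(*)\ge c_0$ by Lemma 1(a). This proves the upper bound and shows that

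$$
\rho^2\ge c_0t\sum_{|x|\le x_0}(r_\theta(x)-r_{\theta'}(x))^2 .
$$

Put $u=t(\phi'-\phi)$, and evaluate $z,w$ at $\phi$. By (8), $\xi_{\phi'}=\xi_\phi+2uw+O(N^2/t)$. Thus

$$
r_\theta-r_{\theta'}=\frac{2s}{\pi t(1-x^2)cw}\Big[(\lambda-\lambda')z+\mathrm{Re}(\Delta e^{i\xi_\phi})+O(N^2/t)\Big],
$$

where

$$
\Delta=z^2(1-e^{2iuw})+z\big[\lambda-i\mu w-(\lambda'-i\mu'w)e^{2iuw}\big].
$$

Square and sum. The terms containing $e^{\pm i\xi_\phi}$ or $e^{\pm2i\xi_\phi}$ contribute $O(Nt^{-1/2})$ by (9). Therefore $\rho^2\ge c_0\|\Delta\|^2$ up to a negligible error, where the norm is that of $L^2([-x_0,x_0],dz)$.

The first term of $\Delta$ is even in $z$ and the second is odd, so they are orthogonal. The squared norm of the first is $4\int z^4\sin^2(uw)\,dz$. This is continuous in $u$, positive for $u\neq0$, and of order $u^2$ near zero. It has a positive limit as $|u|\to\infty$ by the Riemann–Lebesgue lemma. So the first term has norm at least $c_0\min(1,|u|)$.

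By the triangle inequality, the second term has norm at least

$$
c_0(|\lambda-\lambda'|+|\mu-\mu'|)-C\min(1,|u|).
$$

Together these give $\|\Delta\|\ge c_0\min(1,d)$, which proves (12).

Let $\theta^\circ\in\mathcal G'$ be nearest to $\theta$. By (12), $\|r_\theta^n-r_{\theta^\circ}^n\|_{TV}\le C/M$. Under $r^n_{\theta^\circ}$, a point $\theta'$ has likelihood at least that of $\theta^\circ$ with probability at most $\exp(-n\rho^2(\theta^\circ,\theta')/2)$.

Sum this bound over all $\theta'\in\mathcal G'$ with $t|\phi'-\phi^\circ|\le4N$ and $d(\theta',\theta^\circ)\ge M/(2\sqrt n)$. Counting separated points in three dimensions bounds the sum by

$$
C\sum_{j\ge M/2-1}M^3(j+1)^3e^{-c_0j^2}+C(NM\sqrt n)^3e^{-c_0n}=o(1).
$$

This set of competitors is deterministic, so the two stages may use the same data. When $|\check\phi-\phi|<N/t$, the search region contains $\theta^\circ$ and lies within $t|\phi'-\phi^\circ|\le4N$. We conclude that

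$$
Pr_\theta\{\text{no failure and }d(\hat\theta,\theta)>M/\sqrt n\}=o(1), \tag{13}
$$

which proves (i).

**Part (ii).** Choose integers $m\to\infty$ with $m\le n$ and $\eta:=(mn)^{-2}\ge\delta$. Divide the prior interval into $m^2$ windows $J_k$ of length $\eta$, and arrange them in groups of $m$ consecutive windows. Note that $\log(1+\eta t)=\log t+O(\log n)$.

Each group has length $o(n^{-2})$. By Lemmas 3 and 6 and by (6), all its window mixtures are within $\Gamma(\theta,\log t)+o(1)$ of one measure $q^n$ of mass $1+o(1)$.

Success on $J_k$ requires $\mathrm{dist}(\hat\phi,J_k)\le\delta$, and at most four of these events can occur together. The average success probability in a group is therefore at most $4/m+\Gamma(\theta,\log t)+o(1)$. Averaging over the groups proves (ii).

**Part (iii).** Divide the prior interval into windows of length $n^{-3}$. On each window, Lemma 6 gives the same measure $\zeta q^n$ for both signs. By convexity and (6), the two laws of the data are at total variation distance at most $\Gamma(\theta,\log t)+o(1)$. This is the upper bound.

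To attain it, use the estimator of (i) on the whole disk and a slightly enlarged interval of angles. Report the sign of $\hat\mu$, or toss a fair coin in case of failure. The bound on the failure probability and (13) give the result. ∎

**The estimator based on the largest observation.** By Lemma 2, all observations lie in $[-c,c]$ with probability $1-O(1/n)$. For fixed $K$, Lemmas 1(a) and 2 and formula (5) show that the set $c-Kn^{-2}\le|x|\le c$ has probability at least $c_0\sqrt K/n-O(n^{-2})$. All $n$ observations miss it with probability at most $e^{-c_0\sqrt K}+o(1)$. This gives the error $O_P(n^{-2})$ stated in Section 2.3.

### A8. Proofs of Corollary 1 and (3)–(4)

**Corollary 1(i).** The kernel $\mathcal S$ converts any rule for $\mathbf X^c$ into a rule for $\mathbf X^q$ with the same risk up to $o(1)$.

Conversely, take a rule for $\mathbf X^q$ and apply it to the rounded Langevin sample. Put $\eta=n^{-3}$. For each $\theta\in\Theta$, one of the windows $[\phi,\phi+\eta]$ and $[\phi-\eta,\phi]$ lies in $[\phi_1,\phi_2]$. The hypothesis gives $\sup_\Theta\Gamma(\theta,\log(1+\eta t))\to0$.

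By Lemmas 3 and 6, the mixture over that window is within $o(1)$ of the rounded Langevin law at $\theta$. The loss changes by $O(1/n)$ across the window. The new risk at $\theta$ is therefore at most the original maximal risk plus $o(1)$.

**Corollary 1(ii).** As shown below, $I=I^*$ at $(\phi_1,0,\pm1)$. Take a Lipschitz function $g:\Theta\to[0,1]$ that equals one at these two points and vanishes unless $|\mu|\ge1/2$ and $I(\theta)\ge I^*/(1+\varepsilon/2)$. Assign the loss $g(\theta)$ to a wrong guess of the sign of $\mu$, and zero to a correct guess.

On the support of $g$ we have $\Gamma(\theta,\log t)\to1$ uniformly. The minimax risk of the walk thus tends to zero by Theorem 2(i) with $M=n^{1/4}$. The two Langevin laws at $(\phi_1,0,\pm1)$ are within $o(1)$ of each other, so that minimax risk is at least $1/2-o(1)$. A fair guess has risk at most $1/2$. ∎

**Result (3) and the value of $I^*$.** The function $h$ is increasing, and $|A_\theta|\le|z|$ with equality on the unit circle. In (5), the term $\lambda\sin y$ integrates to zero against $h(|\sin y|)$. This proves (3) and shows that it is the maximum of $I$ for a given $\phi$.

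Under $\tan k=s\tan y$, the weight in (3) becomes $dk/\pi$. For fixed $k$, the value $|y|$ decreases as $s$ increases. So (3) is largest at $\phi_1$, and it is less than $h(1)=1-\log2$.

**Result (4).** Take $n=\lceil\log t\rceil$. Two laws on $t+1$ points at total variation distance $O(n^{-2})$ have entropies differing by $O(n^{-2}\log(tn))=o(1)$. By Lemma 2, it therefore suffices to evaluate

$$
\sum_{x\in\mathbb L\cap B_\phi}q_\theta(1+H_\theta)\big[\log(t/2)-\log f-\log(1+H_\theta)\big].
$$

By Lemma 1(a) and the integrability of $f\log f$, the three terms equal $\log(t/2)$, $-\int f\log f\,dx$ and $-I(\theta)$, respectively, up to $o(1)$. ∎
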